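# Almost Every Graph Is Determined by the Spectrum of Its f-Adjusted Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a simple graph with degree vector $\mathbf d$ and adjust it to the degrees $\mathbf f=\mathbf d^s$, in the sense of Kurras, von Luxburg and Blanchard. This changes only the main diagonal of the normalized Laplacian. We prove that after this change the exact eigenvalues determine almost every graph up to isomorphism. A single exponent suffices. It may be any rational $s$ that is not an odd integer, or any real $s$ outside a countable set. The case $s=0$ is the Laplacian with edge weights $1/\sqrt{d_ud_v}$. The result holds with high probability for the random graph $G(n,p)$ whenever $np\ge(\log n)^{200}$ and $p$ is bounded away from 1. It establishes, for an explicit Laplacian from machine learning, the property that van Dam and Haemers conjectured for the adjacency matrix.

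## 1. Introduction

Suppose that someone hands us the eigenvalues of a graph Laplacian and keeps the graph. How much has been lost? For the classical graph matrices this is a central question of spectral graph theory. Non-isomorphic graphs with equal spectra exist, but van Dam & Haemers (2003) suggested that they are rare: almost every graph should be determined by its spectrum. They also asked whether this can be shown for any sensible matrix at all.

Kurras et al. (2014) introduced the $\mathbf f$-adjusted Laplacians and showed that they are exactly the diagonal modifications of the normalized Laplacian that are again normalized Laplacians. On a neighborhood graph, the choice $\mathbf f=\mathbf d^s$ makes cuts and volumes represent the $(s+1)$-th power of the sampling density. Thus $s=0$ is the version that represents the density itself. They point out that the effect of a diagonal modification on the spectrum is poorly understood.

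We show that on random graphs this effect is as strong as it can be: the modified spectrum retains the entire graph. The reason is arithmetic. The new diagonal contains roots of the degrees, whereas the off-diagonal part contributes only rational factors to spectral moments. Roots of different primes are linearly independent, so each moment splits into many separate invariants. We use them in three steps, for a random graph $G$ and an arbitrary graph $H$ with the same spectrum:

(a) *Vertices.* Certain extremal invariants are sums of positive terms. They force a bijection between the vertices of $G$ and those of $H$.

(b) *Colors.* We color each vertex of $G$ by the large prime factor of its degree, if it has one. The spectral gap forces the degrees of $H$ to follow the same coloring.

(c) *Edges.* For every pair of vertices, a signed combination of the invariants tells whether the pair is adjacent.

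No randomness or regularity is assumed for $H$.

## 2. Main Result and Applications

All graphs are finite and simple. The adjusted Laplacian is defined for graphs without isolated vertices. We write $\mathcal L_s(G)$ for the $\mathbf d^s$-adjusted Laplacian, given explicitly in (1) below. We call $G$ **$s$-determined** if $\mathcal L_s(G)$ is defined and every graph $H$ for which $\mathcal L_s(H)$ has the same eigenvalues, with multiplicities, is isomorphic to $G$.

### 2.1. Identifying a graph from one spectrum

**Theorem 2.1 (Spectral Determination).** *Fix $p_0<1$ and a rational number $s$ that is not an odd integer. If*
$$\frac{(\log n)^{200}}{n}\le p=p(n)\le p_0,$$
*then $G(n,p)$ is $s$-determined with probability tending to 1.*

The case $p=1/2$ says that almost every graph is $s$-determined. In particular, at least $(1-o(1))2^{\binom n2}/n!$ isomorphism classes on $n$ vertices are. The theorem covers the $\mathbf 1$-adjusted and $\mathbf d^2$-adjusted graphs studied by Kurras et al.

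One cannot replace "almost every" by "every". On regular graphs $\mathcal L_s$ is the normalized Laplacian, and cospectral regular graphs exist.

### 2.2. Generic exponents

**Corollary 2.2 (Real Exponents).** *There is a countable set $\mathcal E\subset\mathbb R$ such that the conclusion of Theorem 2.1 holds for every $s\notin\mathcal E$, in the same range of $p$.*

Indeed, for graphs $G,H$ and $k\in\mathbb N$, the function $s\mapsto\operatorname{tr}\mathcal L_s(G)^k-\operatorname{tr}\mathcal L_s(H)^k$ is real analytic. Let $\mathcal E$ collect the zeros of all such functions that do not vanish identically. Equal spectra at some $s\notin\mathcal E$ then imply equal spectra at $s=0$.

## 3. The Degree-Adjusted Graph Laplacian

This section defines the matrix and lists the properties of a random graph that we need. All proofs omitted from the main text are given in the supplement.

### 3.1. Graph notation

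Let $A=(a_{uv})$ be the adjacency matrix, $D=\operatorname{diag}(\mathbf d)$ and $N=D^{-1/2}AD^{-1/2}$. The neighborhood of $v$ is $\Gamma(v)$. Put $\beta=(s-1)/2$ and
$$P_{vu}=\frac{a_{vu}}{d_v}\Big(\frac{d_u}{d_v}\Big)^{\beta},\qquad \Lambda_v=\sum_uP_{vu},\qquad \Lambda=\operatorname{diag}(\Lambda_v).$$
Lemma 4.2 of Kurras et al. (2014), applied to $\mathbf f=\mathbf d^s$, gives
$$\mathcal L_s=\Lambda-N. \tag{1}$$
The reader may take (1) as the definition. This matrix is symmetric, and direct calculation shows $\mathcal L_s\mathbf d^{s/2}=0$.

From now on $s$ is as in Theorem 2.1. Then $\beta$ has a denominator $q\ge2$ in lowest terms. Constants depend only on $s$ and $p_0$, and $n$ is large. We set
$$\Delta=np,\quad \eta=\frac{\log n}{\sqrt\Delta},\quad R=\sqrt\Delta\,(\log\Delta)^{3/4},\quad \varepsilon=\Delta^{-0.07},\quad m=\lceil\log n\rceil .$$

### 3.2. Colors and typical graphs

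The **color** $\kappa(v)$ of a vertex of $G$ is the largest prime factor of $d_v$ if that factor exceeds $R$, and $0$ otherwise. Since $R^2>2\Delta$, a degree of at most $2\Delta$ has at most one prime factor above $R$, counted with multiplicity. Let $Z_v$ be the set of colors on $\Gamma(v)\cup\{v\}$, and let
$$\omega_v(b)=\sum_{u:\ \kappa(u)=b}P_{vu}.$$

**Proposition 3.1 (Typical Graphs).** *There are constants $c_0,C_0>0$ such that, with probability tending to 1, the graph $G=G(n,p)$ has the following properties.*

*(T1) All degrees lie in $[(1-\eta)\Delta,(1+\eta)\Delta]$. Apart from a simple eigenvalue $0$, the spectrum of $\mathcal L_s$ lies in $[1-\eta,1+\eta]$.*

*(T2) $|Z_u\setminus Z_v|\ge10$ whenever $u\ne v$.*

*(T3) For every $v$ and every set $B$ of at most three colors, $\sum_{b\notin B}\omega_v(b)\ge c_0$.*

*(T4) There are $2m+2$ disjoint sets of colors, called palettes, with the following property. For each palette $B$ and each vertex $u$, some $\theta\in\mathbb R^B$ satisfies*
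$$\sum_{b\in B}\theta_b\,\omega_u(b)=1,\qquad \Big|\sum_{b\in B}\theta_b\,\omega_w(b)\Big|\le\varepsilon\quad\text{for } w\ne u,$$
$$\sum_{b\in B}|\theta_b|\,\omega_w(b)\le C_0\quad\text{for all }w.$$

Everything else is deterministic. We fix a graph $G$ with (T1)–(T4), and a graph $H$ such that $\mathcal L_s(H)$ and $\mathcal L_s(G)$ have the same spectrum. In particular, $H$ has $n$ vertices.

## 4. Algebraic Interpretation

For $s=0$, the path on four vertices has $\operatorname{tr}\mathcal L_0=1+2\sqrt2$. The rational part comes from the middle edge and the irrational part from the end edges. This section applies the same separation to all moments.

### 4.1. Spectral moments split into graded parts

The matrix $\mathcal L_s$ is similar to $\Lambda-D^{-1}A$. Hence $\operatorname{tr}\mathcal L_s^k$ is a sum over **tours**, that is, sequences of $k$ steps that end at their starting vertex. A step has the current vertex $v$ as its source and a neighbor $u$ as its target. There are two kinds:

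- a **move** has weight $-1/d_v$, and the current vertex becomes $u$;
- a **look** has weight $P_{vu}>0$, and the current vertex remains $v$.

The weight of a tour is the product of the weights of its steps.

Let $\mathcal C$ consist of $0$ and the primes in $(R,n]$. In either graph, define $g(v)\in(\mathbb Z/q)^{\mathcal C}$ by
$$g_\ell(v)=\operatorname{ord}_\ell d_v\quad(\ell\ne0),\qquad g_0(v)=1-\sum_{\ell\ne0}g_\ell(v),$$
where $\operatorname{ord}_\ell$ is the exponent of the prime $\ell$. In $G$, the vector $g(v)$ is the unit vector $e_{\kappa(v)}$. In $H$ it could a priori be much more complicated.

The **type** of a look from $v$ to $u$ is $g(u)-g(v)$. The **grade** of a tour is the sum of the types of its looks. Let $c_k(\gamma)$ be the total weight of the tours of length $k$ and grade $\gamma$.

**Lemma 4.1 (Graded Moments).** *All numbers $c_k(\gamma)$ are the same for $G$ and $H$.*

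### 4.2. Extremal grades identify the vertices

The sum $c_k(\gamma)$ may involve cancellation. However, we will see that a grade with $k+1$ nonzero coordinates can only come from tours without moves, and these have positive weight. This allows us to compare single vertices. Let $\Omega_v(\tau)$ be the total weight of the looks of type $\tau$ from $v$.

**Lemma 4.2 (Vertex Matching).** *The vertices of $H$ can be identified bijectively with those of $G$ so that $\Omega^H_v(\tau)=\Omega^G_v(\tau)$ for all $v$ and all $\tau\ne0$.*

We use this identification from now on. The symbols $\kappa$ and $\omega$ always refer to $G$.

## 5. Combinatorial Interpretation

### 5.1. The competitor is almost regular and has the same coloring

Lemma 4.2 tells us which types are seen from a vertex of $H$. It does not tell us which vertices are at the other end of those looks. Here the spectral gap helps. Let $J$ be the all-ones matrix.

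**Lemma 5.1 (Almost Regularity).** *In $H$, any two degrees have ratio $1+O(\eta\log n)$, and all degrees are at least $1/(3\eta^2)$. Moreover $|\Lambda_v-1|\le2\eta$ for all $v$, and $\|P-J/n\|=O(\eta\log n)$ in operator norm.*

**Lemma 5.2 (Consistent Colors).** *In $H$, every look from $v$ to $u$ has type $e_{\kappa(u)}-e_{\kappa(v)}$. Consequently, for $b\ne\kappa(v)$, the looks from $v$ to color $b$ have total weight $\omega_v(b)$.*

### 5.2. Reading off the edges

Fix $u\ne v$. Choose $2m$ palettes $B_1,\dots,B_{2m}$ that contain neither $\kappa(u)$ nor $\kappa(v)$. We say that $u$ **owns** the first $m$ of them and $v$ owns the others. On each palette take the vector $\theta$ that (T4) provides for its owner.

Call a grade $\gamma$ **admissible** if its restriction to $\bigcup_iB_i$ equals $e_{b_1}+\dots+e_{b_{2m}}$ with $b_i\in B_i$. In that case put $\Theta(\gamma)=\prod_i\theta_{b_i}$. With $k=2m+2$, define
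$$F_{uv}=\frac1{k\,(m!)^2}\sum_{\gamma\text{ admissible}}\Theta(\gamma)\,c_k(\gamma).$$

A tour must serve $2m$ palettes in $2m+2$ steps. By (T4), looks into a palette nearly cancel unless they come from its owner. So we expect the dominant tours to look $m$ times from $u$, move to $v$, look $m$ times from there, and return. This requires the edge $uv$.

**Proposition 5.3 (Edge Test).** *In each of the graphs $G$ and $H$, uniformly over $u\ne v$,*
$$F_{uv}=\frac{a_{uv}}{d_ud_v}+o(\Delta^{-2}).$$

### 5.3. Proof of Theorem 2.1

By Lemma 4.1, $F_{uv}$ has the same value in both graphs. Therefore
$$\frac{a^H_{uv}}{d^H_ud^H_v}=\frac{a^G_{uv}}{d^G_ud^G_v}+o(\Delta^{-2})\qquad\text{for all }u\ne v. \tag{2}$$
Apply (2) to one edge of $G$. Together with Lemma 5.1, it shows that all degrees of $H$ are $(1+o(1))\Delta$. Now (2) gives $a^H_{uv}=a^G_{uv}+o(1)$ uniformly. Both sides are 0 or 1, so $H=G$ under the identification of Lemma 4.2. Proposition 3.1 completes the proof. ∎

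## 6. Further Related Work

Schwenk (1973) showed that almost every tree has a cospectral mate, and Godsil & McKay (1982) gave a general switching construction. In the positive direction, Koval & Kwan (2024) proved that at least $e^{cn}$ graphs on $n$ vertices are determined by their adjacency spectrum. Wang (2017) gave an arithmetic criterion under which the spectra of a graph and its complement together determine the graph. Durfee & Martin (2015) studied degree-dependent generalizations of the characteristic polynomial and conjectured that they are much stronger invariants.

The closest result known to us is due to Xiang (2026). It addresses the question of van Dam and Haemers by proving that some matrix, built from $A$ by natural algebraic operations, has a spectrum that determines random graphs. Theorem 2.1 concerns instead a prescribed matrix, which was introduced for another purpose and differs from the normalized Laplacian only on its diagonal. It also reaches polylogarithmic average degree. For $s=0$ this matrix is the unnormalized Laplacian of the $\alpha=1/2$ kernel of Coifman & Lafon (2006), whose spectral stability is studied by Divol (2026).

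Distinguishing vertices by the degrees of their neighbors goes back to the canonical labeling of Babai et al. (1980); see also Czajka & Pandurangan (2008). Those methods have access to the graph, whereas here the same information must come from the eigenvalues. Our count of integers with a large prime factor is Chebyshev's classical argument.

## 7. Discussion

A diagonal modification designed to correct for a sampling density also makes the spectrum a complete invariant of almost every graph. The result has three limits.

First, odd integers $s$ give a rational characteristic polynomial, and our method says nothing about them. This includes the normalized Laplacian, $s=1$.

Second, the theorem concerns exact eigenvalues. We claim neither numerical stability nor an efficient reconstruction algorithm.

Third, neighborhood graphs in fixed dimension lack the spectral gap in (T1) and are not covered. It would be interesting to know whether their $\mathbf 1$-adjusted spectrum determines them as well.

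The exponent 200 has not been optimized.

# Supplement: Proofs

## A. Proof of Proposition 3.1

We use throughout that $\log n\le\Delta^{0.005}$.

**Property (T1).** By Chernoff's bound, all degrees are $\Delta+O(\sqrt{\Delta\log n})$ with high probability. Then
$$\|\Lambda-I\|=O\big(\sqrt{\log n/\Delta}\big)=o(\eta).$$
When $\Delta/\log n\to\infty$, with high probability all eigenvalues of $N$ except the largest are $O(\sqrt{\log n/\Delta})$ in absolute value (Chung & Radcliffe, 2011). Weyl's inequality and $\mathcal L_s\mathbf d^{s/2}=0$ give (T1).

**Large prime factors.** A *window* is a set of $y=\lfloor\sqrt\Delta\rfloor$ consecutive integers in $[\Delta,2\Delta]$. We claim that at least $y/3$ members of any window have a prime factor above $R$.

A prime $\ell$ divides the product of the window at most $y/(\ell-1)+\log(2\Delta)/\log\ell$ times. By the estimates of Mertens and Chebyshev, the primes $\ell\le R$ therefore contribute at most
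$$y(\log R+O(1))+O(R)=(\tfrac12+o(1))\,y\log\Delta$$
to the logarithm of this product. Each member without a larger prime factor accounts for at least $\log\Delta$ of that amount, which proves the claim. Since $y<R$, different members have different large prime factors.

**Concentration.** Finner's inequality states that $\mathbb E\prod_tf_t\le\prod_t(\mathbb Ef_t^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions (Finner, 1992).

Let $Y=\sum_tI_t$, where the indicator $I_t$ depends only on the vertex pairs containing $t$. As in Gavinsky et al. (2015), we obtain
$$\mathbb Ee^{\lambda Y}\le\exp\big(\tfrac12(e^{2\lambda}-1)\,\mathbb EY\big)\qquad(\lambda\in\mathbb R).$$
Hence, if $\mathbb EY\le2\mu$ and $\mu/\log n\to\infty$, then
$$|Y-\mathbb EY|=O(\sqrt{\mu\log n})\quad\text{with probability at least }1-n^{-5}. \tag{3}$$

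**Property (T3).** In the window starting at $\lceil\Delta\rceil$, choose four disjoint sets, each consisting of at least $y/13$ integers with a large prime factor. They correspond to four disjoint sets of colors.

Given that $t$ is adjacent to $v$, the degree $d_t$ falls in each of these sets with probability at least some constant $c>0$, by the local limit theorem. By (3), every vertex has at least $c\Delta/2$ neighbors in each set. Any three colors miss one of the four color sets. Since $P_{vt}=(1+O(\eta))/\Delta$ on edges, (T3) follows.

**Rare colors.** Take the window starting at
$$\Big\lceil\Delta+\sqrt{1.6\,(1-p)\Delta\log\Delta}\,\Big\rceil .$$
Call the prime factors $b>R$ of its members *rare*, and let $d(b)$ be the member divisible by $b$. Stirling's formula gives
$$\pi_b:=\Pr\big(\mathrm{Bin}(n,p)=d(b)\big)=\Delta^{-1.3+o(1)}.$$

Let $U$ be a fixed set of at most $3\log n$ vertices. Given $G[U]$, the degrees of the vertices of $U$ are independent. Each is distributed as $j+\mathrm{Bin}(n-|U|,p)$ for some $0\le j\le|U|$.

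In our range, changing the number of trials or of successes by one changes a binomial probability by a factor $1+O(\sqrt{\log\Delta/\Delta})$. All multiples of $b$ other than $d(b)$ are at distance at least $R/2$ from $\Delta$. Their total probability is at most $\exp(-c(\log\Delta)^{3/2})$. Thus, for $t\in U$ and rare $b$,
$$\Pr\big(\kappa(t)=b\mid G[U]\big)=(1+O(\Delta^{-1/3}))\,\pi_b. \tag{4}$$

Choose $2m+2$ disjoint palettes, each with $\lceil\Delta^{0.45}\rceil$ rare colors. For a palette $B$, put
$$T=\{t:\kappa(t)\in B\},\qquad \mu=\Delta\sum_{b\in B}\pi_b=\Delta^{0.15+o(1)},\qquad \delta=\sqrt{\frac{\log n}{\mu}}=o(\varepsilon).$$
By (3) and (4), with high probability, for all palettes and all $u\ne w$,
$$|T\cap\Gamma(w)|=\mu+O(\delta\mu),\qquad |T\cap\Gamma(u)\cap\Gamma(w)|=p\mu+O(\delta\mu). \tag{5}$$

**Repeated colors.** Fix vertices $x,w$, possibly equal. Consider $m$ disjoint pairs in $(\Gamma(x)\cup\Gamma(w))\setminus\{x,w\}$ such that each pair shares a color in $B$. By (4) and conditional independence, the expected number of such configurations is at most
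$$\Big(n^2(2p)^2\sum_{b\in B}(2\pi_b)^2\Big)^m=\Delta^{(-0.15+o(1))m}\le n^{-5}.$$
So with high probability there are none, for any $x,w,B$. A color class of size $j\ge2$ contains at least $j/3$ disjoint pairs. Consequently,
$$T\cap(\Gamma(x)\cup\Gamma(w))\text{ contains }O(\log^2n)\text{ pairs of equally colored vertices.} \tag{6}$$

**Property (T2).** By (5), $T\cap\Gamma(u)\setminus\Gamma(v)$ has $(1-p-o(1))\mu$ vertices. By (6), all but $O(\log^2n)$ of them have a color that occurs only once in $\Gamma(u)\cup\Gamma(v)$. At most one of these colors is $\kappa(v)$. This gives (T2).

**Property (T4).** Let $n_w(b)$ be the number of neighbors of $w$ with color $b$, and put
$$\vartheta_b=\sum_{t:\ \kappa(t)=b}(a_{ut}-p).$$
Then $\sum_{b\in B}\vartheta_bn_w(b)$ is the sum of $(a_{ut}-p)a_{wt'}$ over all $t,t'\in T$ of equal color.

By (T1), $p\le\frac2n\sum_xa_{xt}$. So (6) bounds the total absolute value of the terms with $t\ne t'$ by $O(\log^2n)$. By (5), the terms with $t=t'$ sum to $O(\delta\mu)$ if $w\ne u$, and to $(1-p)\mu+O(\delta\mu)$ if $w=u$. The same decomposition gives $\sum_{b\in B}|\vartheta_b|n_w(b)\le2\mu$.

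Finally, $\omega_w(b)=(1+O(\eta))\,n_w(b)/\Delta$, and $\delta+\eta+\log^2n/\mu=o(\varepsilon)$. Dividing $\vartheta$ by $\sum_{b\in B}\vartheta_b\omega_u(b)$ yields (T4). ∎

## B. Proofs for Section 4

**Proof of Lemma 4.1.** For distinct primes $\ell_i$, the numbers $\prod_i\ell_i^{j_i/q}$ with $0\le j_i<q$ are linearly independent over $\mathbb Q$ (Besicovitch, 1940).

The weight of a tour is a rational multiple of $r^\beta$, where $r$ is the product of the ratios $d_u/d_v$ over its looks. The numerator of $\beta$ is coprime to $q$. Hence different classes of $r$ modulo $q$-th powers give rational multiples of different members of this independent family.

It follows that the real number $\operatorname{tr}\mathcal L_s^k$ determines the total weight of the tours in each class. The grade of a tour depends only on its class. ∎

**Proof of Lemma 4.2.**

*Step 1: types in $H$.* Tours of length 1 and 2 have positive weight. Comparing $c_1$ shows that every nonzero type in $H$ also occurs in $G$. So it has the form $e_b-e_a$, and its support has two elements.

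Two looks from one vertex of $G$ have a total grade with at most three nonzero coordinates. Comparing $c_2$ shows that, in $H$ as in $G$, any two nonzero types at the same vertex have intersecting supports. Hence $j$ looks from one vertex affect at most $j+1$ coordinates.

For a vertex $w$ of $H$, let $Z_w$ be the union of the supports of the types at $w$. If $|Z_w|\ge4$, these pairwise intersecting two-element sets have a unique common element, the *center* of $w$. Every nonzero type at $w$ is then $\pm(e_b-e_a)$, where $a$ is the center. We call $b$ its *leaf*. In $G$, the same definitions give the earlier set $Z_v$ and the center $\kappa(v)$.

*Step 2: fans.* A tour of length $k$ with $h\ge1$ moves occupies at most $h$ vertices and has $k-h$ looks. By Step 1, its grade has at most $k$ nonzero coordinates.

Call a set of $k$ types at $w$ a *fan* if their sum has $k+1$ nonzero coordinates. For a grade $\gamma$ with $k+1$ nonzero coordinates, we obtain in both graphs
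$$c_k(\gamma)=k!\sum_w\ \sum_{\substack{\Phi\text{ fan at }w\\ \text{with sum }\gamma}}\ \prod_{\tau\in\Phi}\Omega_w(\tau). \tag{7}$$
All terms are positive, so $G$ and $H$ have the same fan sums.

Let $|Z_w|\ge4$. The support of a fan sum at $w$ contains the center of $w$, and the sum determines the fan at $w$. Fans are easy to find. Choose at least two leaves and one type for each. If the center coordinate of their sum is nonzero, they form a fan. Otherwise, deleting any one of them gives a fan.

*Step 3: the bijection.* Let $v$ be a vertex of $G$. Some fan sum at $v$ has a support that misses at most one element of $Z_v$. So some vertex $w=w(v)$ of $H$ satisfies $|Z_v\setminus Z_w|\le1$.

The same argument applied to $w$ gives a vertex $v'$ of $G$ with $|Z_w\setminus Z_{v'}|\le1$. By (T2), $v'=v$. Again by (T2), the map $v\mapsto w(v)$ is injective. Both graphs have $n$ vertices, so it is bijective.

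*Step 4: the weights.* Let $\gamma$ be a fan sum at $v$ whose support misses at most two elements of $Z_v$. By (T2) and Step 3, only $v$ contributes to (7) in $G$, and only $w=w(v)$ contributes in $H$.

If the center of $w$ differed from $\kappa(v)$, we could choose such a $\gamma$ whose support avoids the center of $w$. This contradicts Step 2. So the centers agree.

Choose $k\in\{|Z_v|-2,\,|Z_v|-3\}$ not divisible by $q$. Any set $\Phi$ of $k$ of the $|Z_v|-1$ nonzero types at $v$ is a fan of the kind just described. By (7),
$$\prod_{\tau\in\Phi}\frac{\Omega^H_w(\tau)}{\Omega^G_v(\tau)}=1 .$$
Exchanging one element of $\Phi$ shows that all these ratios are equal. Being positive, they equal 1.

Thus $\Omega^H_{w(v)}(\tau)\ge\Omega^G_v(\tau)$ for all $v$ and all $\tau\ne0$. Both sides sum over $v$ to $c_1(\tau)$, so equality holds throughout. ∎

## C. Proofs for Section 5.1

All matrices and degrees in this section refer to $H$. Put $\eta'=\eta\log n$.

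**Proof of Lemma 5.1.** Let $\varphi$ and $\psi$ be the positive unit vectors proportional to $\mathbf d^{s/2}$ and $\mathbf d^{1/2}$. By (T1) and cospectrality,
$$\mathcal L_s=I-\varphi\varphi^T+E,\qquad\|E\|\le\eta .$$
Reading off the diagonal gives
$$|\Lambda_w-1+\varphi_w^2|\le\eta. \tag{8}$$

Since $N\psi=\psi$, we have
$$1-\langle\varphi,\psi\rangle^2-\eta\ \le\ \psi^T\mathcal L_s\psi\ =\ \sum_w\psi_w^2\Lambda_w-1\ \le\ \eta-\sum_w\psi_w^2\varphi_w^2 .$$
Hence $\|\varphi-\psi\|^2\le4\eta$ and $\varphi_w\psi_w\le\sqrt{2\eta}$. This gives
$$\varphi_w^2\le\varphi_w\psi_w+|\varphi_w-\psi_w|\le4\sqrt\eta .$$
By (8), $\xi:=\max_w|\Lambda_w-1|\le5\sqrt\eta$.

Next, $N\preceq(1+\eta)I-\mathcal L_s$, so the second largest eigenvalue of $N$ is at most $2\eta$. The lazy walk $Q=(I+D^{-1}A)/2$ therefore has a simple eigenvalue 1 and all other eigenvalues in $[0,2/3]$. Its stationary distribution $\pi$ has all entries at least $n^{-2}$. So for some $t=O(\log n)$,
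$$|Q^t(w,x)/\pi(x)-1|\le1/n\qquad\text{for all }w,x.$$

The positive vector $\mathbf h=\mathbf d^\beta$ satisfies $D^{-1}A\mathbf h=\Lambda\mathbf h$. Consequently,
$$(1-\xi)^t\,\mathbf h\le Q^t\mathbf h\le(1+\xi)^t\,\mathbf h .$$
Since $\beta\ne0$ and $\xi\log n\to0$, any two degrees have ratio $1+O(\xi\log n+1/n)$.

In particular $\varphi_w^2=O(1/n)$, so (8) improves the bound to $\xi\le2\eta$. The degree ratios are therefore $1+O(\eta')$.

It follows that $|P_{wx}-N_{wx}|=O(\eta')N_{wx}$ entrywise, whence $\|P-N\|=O(\eta')$. Also $\|\varphi\varphi^T-J/n\|=O(\eta')$. The identity $N=(\Lambda-I)+\varphi\varphi^T-E$ now gives $\|P-J/n\|=O(\eta')$.

Finally,
$$(1+o(1))\frac n{d_{\min}}=\sum_{w,x}N_{wx}^2\le\operatorname{tr}(\mathcal L_s-I)^2\le1+n\eta^2\le2n\eta^2,$$
which gives the lower bound on the degrees. ∎

**Proof of Lemma 5.2.** Let $\chi_\gamma$ be the indicator of $\{w:g(w)=\gamma\}$, and let $\rho_\gamma$ be its mean. By Lemma 5.1,
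$$\sum_\gamma\|P\chi_\gamma-\rho_\gamma\mathbf 1\|^2=O(\eta'^2n).$$
So some vertex $w_0$ satisfies
$$\sum_\gamma\big((P\chi_\gamma)(w_0)-\rho_\gamma\big)^2=O(\eta'^2).$$

Add a constant vector to $g$ so that $g(w_0)=e_{\kappa(w_0)}$. This changes no type. By Lemma 4.2, the values of $g$ on the neighbors of $w_0$ are unit vectors $e_b$ with $b\in Z_{w_0}$.

Colors are functions of the degrees in $G$, so (T1) gives $|Z_{w_0}|\le2\eta\Delta+1$. By Cauchy–Schwarz,
$$\sum_{b\in Z_{w_0}}\rho_{e_b}\ge\Lambda_{w_0}-O\big(\eta'\sqrt{\eta\Delta}\big)=1-o(1).$$
Hence the set $X$ of vertices at which $g$ is not one of the vectors $e_b$ has size $o(n)$.

Suppose that a vertex $w$ has a nonzero *offset* $\zeta=g(w)-e_{\kappa(w)}$. Its looks of type $e_b-e_{\kappa(w)}$ end at vertices where $g=\zeta+e_b$. This can be a unit vector only if $\zeta$ has a two-element support containing $b$. So it happens for at most two values of $b$. By Lemma 4.2 and (T3),
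$$\sum_{x\in X}P_{wx}\ge c_0. \tag{9}$$

Every vertex of $X$ has a nonzero offset. Summing (9) over $X$ gives
$$c_0|X|\le\mathbf 1_X^TP\,\mathbf 1_X\le|X|^2/n+O(\eta')|X| .$$
This forces $X=\emptyset$. Then (9) shows that all offsets vanish, which is the first claim. The second follows from Lemma 4.2. ∎

## D. Proof of Proposition 5.3

The argument applies to both graphs. By (T1) and Lemmas 5.1 and 5.2, each of them has these properties:

- A look from $w$ to $x$ has type $e_{\kappa(x)}-e_{\kappa(w)}$.
- The looks from $w$ to a color $b\ne\kappa(w)$ have total weight $\omega_w(b)$.
- $\Lambda_w\le2$ and $1/d_w\le3\eta^2$. Moreover $1/d_w\le2P_{wx}$ for every edge $wx$.

Consider tours of length $k=2m+2$ with an admissible grade $\gamma$, and let $b_1,\dots,b_{2m}$ be the associated colors. The *value* of a tour is its weight times $\Theta(\gamma)$. We must estimate the sum of all values.

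**Step 1: marking steps.** The coordinate $b_i$ of $\gamma$ is nonzero, so some look has exactly one endpoint of color $b_i$. Say that a step *enters* $b_i$ if its target has this color and its source does not.

Because the tour is closed, either some step enters $b_i$, or all occupied vertices have color $b_i$. In the first case, *mark* the first entering step for $B_i$. In the second case, if no step enters $b_i$, call $B_i$ the *home* palette. There is at most one home palette, so two or three steps remain unmarked.

**Step 2: summing out plain looks.** Call $B_i$ *plain* if the tour never occupies a vertex with color in $B_i$, and exactly one look has a target with color in $B_i$. That look is the marked step of $B_i$. Call all other palettes *special*.

Let $w$ be the source of the look of a plain palette $B_i$. Replacing its target by any other neighbor of $w$ with color in $B_i$ preserves admissibility, the marks and this classification. Group the tours that differ only in such targets, and sum over each group. The palette then contributes the factor
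$$\sum_{b\in B_i}\theta_b\,\omega_w(b).$$
If $w$ owns $B_i$, this factor is 1, and we call the look *strong*. Otherwise its absolute value is at most $\varepsilon$, and we call the look *weak*.

Let $j$ be the number of weak looks and $z$ the number of special palettes.

**Step 3: special palettes force weak looks.** We claim that
$$z\le j+12. \tag{10}$$
Call a palette *exceptional* if it contains the color of the source or target of an unmarked step. There are at most six exceptional palettes, and they include the home palette if there is one.

Let $B_i$ be non-exceptional. Its marked step is then the only step whose target has color in $B_i$.

If that step is a look, then $B_i$ is plain. Indeed, the tour could occupy a vertex with color in $B_i$ only by making no move at all, and this would make $B_i$ exceptional.

So if $B_i$ is special, its marked step is a move to some vertex $x$ of color $b_i$. Since $\gamma_{b_i}\ne0$, the tour makes a look from $x$. This look is marked for another palette $B_{i'}$. By the preceding paragraph, $B_{i'}$ is exceptional or plain. If it is plain, the look is weak, because $x\notin\{u,v\}$.

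Different $i$ give different $i'$. Thus there are at most $j+6$ special palettes that are not exceptional, which proves (10).

**Step 4: counting.** The *skeleton* of a group consists of its steps that are not strong looks, together with their positions. It has $r=j+z+2$ steps.

The starting vertex and the skeleton determine the source of every strong look. There are at most $(m!)^2$ ways to assign palettes to the strong looks.

The positions of the skeleton can be chosen in at most $k^r$ ways. Each of its steps has one of at most $3k$ labels: a weak look of a given palette, a marked look or move of a given special palette, or an unmarked look or move.

Given these data, sum absolute values over the targets, one step after another. A weak look contributes at most $\varepsilon$. A marked step of a special palette, with its factor $|\theta_{b_i}|$, contributes at most $2C_0$ by (T4). An unmarked step contributes at most 2.

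So, for a fixed starting vertex and fixed $j,z$, the total is at most
$$(m!)^2\,(Ck^2)^{j+z+2}\,\varepsilon^j, \tag{11}$$
times the factor $|\theta_b|$ of the home palette if there is one. This last factor is $O(n)$. Indeed, its color $b$ occurs in $G$, so some vertex $w$ has $\omega_w(b)\ge1/(2\Delta)$, and (T4) applies.

**Step 5: tours that miss $u$ or $v$.** If a tour never occupies $u$, none of the $m$ palettes owned by $u$ has a strong look. The same holds for $v$. Thus $j+z\ge m$, and (10) gives $j\ge(m-12)/2$.

By (11), all such tours contribute at most
$$Cn^2(m!)^2\sum_{j\ge(m-12)/2}(j+13)\,(Ck^2)^{2j+14}\,\varepsilon^j .$$
Since $k^4\varepsilon\to0$ and $m\ge\log n$, this is $o\big((m!)^2n^{-2}\big)$.

**Step 6: tours that occupy both $u$ and $v$.** Such a tour has no home palette, so exactly two steps are unmarked. A move to $u$ or to $v$ is never marked, because their colors lie in none of the chosen palettes. Hence the unmarked steps are one move to $u$ and one move to $v$.

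Every look is now marked, and each palette is the target of exactly one step. The argument of Step 3 applies without exceptions and gives $z\le j$.

The $k$ cyclic rotations of such a tour are distinct and have the same value. Exactly one of them ends with the move to $u$. We count these representatives, which start at $u$, and multiply by $k$.

If $j=0$, then $z=0$. The tour consists of $m$ strong looks from $u$, the move to $v$, $m$ strong looks from $v$, and the move back. Each block of looks can be ordered in $m!$ ways. These tours contribute exactly
$$k\,(m!)^2\,\frac{a_{uv}}{d_ud_v}.$$

If $j\ge1$, we use (11). The two unmarked moves have prescribed targets, so each contributes at most $3\eta^2$ instead of 2. These tours contribute at most
$$Ck\,(m!)^2\,\eta^4\sum_{j\ge1}(j+1)(Ck^2)^{2j+2}\varepsilon^j=O\big(k\,(m!)^2\,\eta^4k^8\varepsilon\big).$$
Finally, $\Delta\ge(\log n)^{200}$ gives
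$$\eta^4k^8\varepsilon=O\big(\Delta^{-2}(\log n)^{12}\Delta^{-0.07}\big)=o(\Delta^{-2}).$$

Adding Steps 5 and 6 and dividing by $k\,(m!)^2$ proves the proposition. ∎
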